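# Semiparametric Logistic Mixed-effects Model for Longitudinal Data with Unspecified Correlation: How Many Visits Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized estimating equations protect a marginal regression against a wrong working correlation. This study determines how many visits per subject the same protection requires in a logistic mixed-effects model. Only the conditional means of the binary responses are specified. The responses of a subject may be arbitrarily dependent, and the random effects may depend on the covariates, subject to a tightness condition and bounded random slopes. The covariates are bounded and i.i.d. across visits with a regular density. Effects are measured relative to one linear covariate, whose coefficient lies in a known positive interval.

For a random intercept, a linear predictor of fixed dimension, a known covariate law, and $m\sim\kappa\log n$ visits for each of $n$ subjects, we find the exact exponent of the minimax rate. It rises from $1/3$ to $1/2$. Root-$n$ estimation is possible above an explicit constant $\kappa^*$ and impossible below it. With $q$ random effects, order $(\log n)^q$ visits are necessary and sufficient for root-$n$ estimation, and they also give the usual rate for high-dimensional sparse additive predictors. If there is only a random intercept and the conditional correlation is an unknown constant bounded away from $\pm1$, two visits suffice.

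## 1. Introduction

Many medical and social studies record a binary outcome repeatedly on each subject. Two families of methods account for the resulting correlation. Generalized linear and additive mixed-effects models (Breslow and Clayton, 1993; Lin and Zhang, 1999) give subject-specific effects, but rely on a model for the joint distribution. Generalized estimating equations (GEE; Liang and Zeger, 1986) and their penalized versions (Wang, Zhou and Qu, 2012) need only a correct mean, but give population-averaged effects.

It is natural to want both properties. Wolfinger and O'Connell (1993) placed a correlation matrix inside a mixed model. Taavoni and Arashi (2022) did so for high-dimensional additive models, by averaging a doubly penalized GEE over the posterior law of the random effects. That posterior is computed from conditional independence and a specified random-effects law, so the protection of GEE is not automatically inherited.

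For the identity and log links, random intercepts can be removed whatever the correlation (Goetgeluk and Vansteelandt, 2008). For the logit link, conditional likelihood removes them under conditional independence (Chamberlain, 1980), but is not robust to serial correlation (Kwak, Martin and Wooldridge, 2023). Magnac (2004) characterized the dependent errors for which the sum of two responses remains sufficient.

Under unrestricted dependence, Manski (1987) estimated relative effects from a sign restriction. His estimator converges at the cube-root rate (Kim and Pollard, 1990; Seo and Otsu, 2018). Faster rates have been obtained by restricting how the random effect depends on the covariates (Charlier, Melenberg and van Soest, 1995; Honoré and Lewbel, 2002). Botosaru, Loh and Muris (2026) characterize identified sets for a known link with unrestricted serial dependence. For long panels, the bias correction of Hahn and Kuersteiner (2011) requires mixing. The rapidly decaying biases of Dhaene and Weidner (2023) and Beyhum et al. (2026), which build on Bonhomme (2012), require the joint likelihood. To our knowledge, the number of visits needed for root-$n$ estimation from conditional means alone has not been determined.

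We determine this number under the conditions of Section 2. For a random intercept and a linear predictor of fixed dimension, with the covariate law known, we obtain the sharp threshold $\kappa^*\log n$ and the exact minimax exponent below it. For $q$ random effects with bounded slopes, the threshold has order $(\log n)^q$, and a sufficiently large multiple of it gives the usual sparse additive rate. Neither result uses mixing of the responses or a posterior distribution. We also show that a constant conditional correlation reduces the requirement to two visits in the random-intercept model.

### 1.1. Plan of the paper

Section 2 gives the model and an interpolation inequality for logistic curves. Section 3 presents the estimating equations, the algorithm and the main theorems. Section 4 evaluates the constants numerically, and Section 5 concludes. The proofs and instrumental lemmas are in the Appendix.

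## 2. Semiparametric Mixed-effects Model and Approximation

Consider $n$ i.i.d. subjects with $m=m_n$ visits each. We suppress the subject index. At visit $j$ we observe $y_j\in\{0,1\}$ and
$$x_j=(v_j,w_j,z_j)\in[-A,A]\times[0,1]^p\times[0,1]^{q-1}.$$
Write $X=(x_1,\dots,x_m)$ and $\sigma(t)=e^t/(1+e^t)$. The random effect $u=(u_0,u_1)$ consists of an intercept and $q-1$ slopes. The model is
$$\Pr(y_j=1\mid X,u)=\sigma\big(b\{v_j+g(w_j)\}+u_0+z_j^\top u_1\big),\qquad j=1,\dots,m. \tag{1}$$
Nothing else is assumed about the law of $y=(y_1,\dots,y_m)^\top$ given $(X,u)$. The target is $g$, and $\|\cdot\|$ denotes the Lebesgue $L^2$ norm on $[0,1]^p$.

The constants $A,B,L>1$ and $r>0$ are fixed and known. We use the following conditions.

**(A.1)** The vectors $x_1,\dots,x_m$ are i.i.d. Their density $\pi$ lies between $1/L$ and $L$ on the above box and is $L$-Lipschitz in $(v,z)$ there.

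**(A.2)** We have $1/B\le b\le B$ and, almost surely, $|u_1|_\infty\le B$ and $\Pr(|u_0|\le B\mid X)\ge1/2$.

**(A.3)** We have $g(w)=\sum_{k=1}^pg_k(w^{(k)})$ with $\int_0^1g_k=0$ and $\sup|g|\le A-1$. At most $s_1$ components are linear, at most $s_2$ further components belong to the Hölder ball of smoothness $r$ and radius $B$, and the rest vanish. The numbers $s_1,s_2$ are known, $1\le s=s_1+s_2\le p$, and all may grow with $n$.

Apart from (A.2), the law of $u$ may depend on $X$ in any measurable way.

Effects must be measured relative to $v$, because $b$ is not identified. Indeed, for $0<\phi<1$, Wang and Louis (2003) showed that
$$\sigma(\phi t)=\mathrm E\,\sigma(t+V),\qquad V\text{ having density }\ \frac{\sin\phi\pi}{2\pi\{\cosh\phi x+\cos\phi\pi\}}. \tag{2}$$
Data generated with scale $b$ and intercept $V$ therefore also satisfy (1) with scale $\phi b$ and intercept zero. Whether a component is zero, linear or nonlinear does not depend on the scale.

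For $q=1$ and distinct numbers $\eta_1,\dots,\eta_m$, define
$$c_j=\prod_{l\ne j}\coth\frac{B(\eta_j-\eta_l)}4 . \tag{3}$$

**Lemma 1.** *(i) For all $0<b\le B$ and $u\in\mathbb R$,*
$$0\le\sum_{j}c_j\,\sigma(b\eta_j+u)\le1 .$$
*(ii) If the oscillation of $u\mapsto\sum_j\lambda_j\sigma(B\eta_j+u)$ over $\mathbb R$ is $\Omega$, then $|\lambda_j|\le2|c_j|\Omega$ for every $j$.*

For $m=2$, the lower bound in (i) is Manski's sign restriction. In general, (i) says that the mean at visit $j$ is a known linear combination of the other means, up to an error $1/|c_j|$, whatever the random intercept. Part (ii) shows that no linear contrast does essentially better.

## 3. Estimation in the Semiparametric Model

Let $\mathcal G$ be the class of candidate functions. For $g\in\mathcal G$, put $\eta_j=v_j+g(w_j)$ and $\zeta_j=(\eta_j,z_j)$. We replace the inverse working covariance of GEE by an $m\times m$ orthogonal projection $\Pi_g$ that depends only on $\zeta_1,\dots,\zeta_m$. A subject is *retained* if $\Pi_g\ne0$.

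Given a compact box $\mathcal Q$, a constant $\delta>0$ and a tolerance $\epsilon$, we require two properties.

**(P.1)** The projection $\Pi_g$ involves only visits with $\zeta_j\in\mathcal Q$. It is either zero or of rank at least $\delta m$.

**(P.2)** For all $b\in[1/B,B]$, $u_0\in\mathbb R$ and $|u_1|_\infty\le B$, the vector $\mu$ with entries $\sigma(b\eta_j+u_0+z_j^\top u_1)$ satisfies $|\Pi_g\mu|_2\le\epsilon\sqrt m$.

Let $\Lambda_g=\Pr(\Pi_g\ne0)$. Identify a function $\Delta$ with the vector $(\Delta(w_j))_{j\le m}$, and define
$$S(g,\Delta)=\frac{\Delta^\top\Pi_g\,y}{m\Lambda_g},\qquad T(g,g')=S(g,g'-g)+S(g',g'-g). \tag{4}$$
The estimating function $S$ is linear in $y$, so its mean does not involve the correlation. We use two projections.

*Rational projection ($q=1$).* Fix $\gamma\in(0,1)$. Let $\mathcal S$ consist of those among the first $\lceil(1-\gamma)m\rceil$ visits that have $\eta_j\in\mathcal Q$. For each later visit $j$ with $\eta_j\in\mathcal Q$, let $c^{(j)}$ be the vector (3) computed on $\mathcal S\cup\{j\}$ and padded with zeros. Let $\mathcal T$ be the set of such $j$ with $|c^{(j)}_j|\ge1/\epsilon$. If $|\mathcal T|\ge\delta m$, let $\Pi_g$ project onto the span of $\{c^{(j)}:j\in\mathcal T\}$. Otherwise set $\Pi_g=0$.

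The vectors $c^{(j)}$ are linearly independent, which gives (P.1). By Lemma 1(i), changing each coordinate $j\in\mathcal T$ of $\mu$ by at most $\epsilon$ makes it orthogonal to all of them. This gives (P.2).

*Polynomial projection (any $q$).* Let $\mathcal Q=[0,(2qB)^{-1}]^q$ and $\delta=\mathrm{vol}(\mathcal Q)/(4L)$. Retain the subject if at least $2\delta m$ visits have $\zeta_j\in\mathcal Q$. On these visits, let $\Pi_g$ take residuals from least-squares regression on the polynomials in $\zeta_j$ of degree at most $\lceil\log_2n\rceil$.

### 3.1. Computational algorithm

We solve the estimating equations in the minimax sense of Li (1993, 1996), on a net as in Birgé (2006).

**Algorithm 1** (projected estimating equations).

1. Choose a maximal $\epsilon$-separated subset $\mathcal N$ of $\mathcal G$.
2. For $g,g'\in\mathcal N$, compute the average $\bar T(g,g')$ of (4) over the subjects.
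3. Return $\hat g\in\arg\min_{g\in\mathcal N}\max_{g'\in\mathcal N}\bar T(g,g')$.

With the polynomial projection, $\Lambda_g$ is replaced by $1$, and the covariate law is not used. With the rational projection, $\Lambda_g$ and the tuning constants are computed from the covariate law.

### 3.2. Asymptotic properties

Call a sequence $\epsilon_n$ *attainable* if some estimator satisfies
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup\ \Pr(\|\hat g-g\|>M\epsilon_n)=0,$$
where the supremum is over all laws satisfying (1) and the stated conditions.

First consider linear predictors $g_\beta(w)=\sum_k\beta_k(w^{(k)}-1/2)$ with $\beta\in\Theta$. The index $\eta_\beta=v_1+g_\beta(w_1)$ has positive density on the interval $J_\beta=\{t:|t|<A+|\beta|_1/2\}$. Put
$$\ell(x)=\log\coth\frac{B|x|}4,\qquad \Psi_{\beta,t}(\theta)=\log\mathrm E\,e^{\theta\,\ell(t-\eta_\beta)},$$
and define
$$a(\kappa)=\inf_{\beta\in\Theta}\ \sup_{t\in J_\beta}\ \inf_{0\le\theta<1}\frac{1+\kappa\Psi_{\beta,t}(\theta)}{2+\theta},\qquad \kappa^*=\sup_{\beta\in\Theta}\frac1{2\sup_{t\in J_\beta}\mathrm E\,\ell(t-\eta_\beta)} . \tag{5}$$

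**Theorem 1.** *Assume (A.1), (A.2), $q=1$ and $g=g_\beta$ with $\beta\in\Theta$. Let $p$, $\pi$ and $\Theta$ be fixed and known, with $\Theta$ compact, convex and containing more than one point. Suppose that $m/\log n\to\kappa\in(0,\infty)$. Then:*

*(i) The rate $n^{-a}$ is attainable for every $0<a<a(\kappa)$ and for no $a>a(\kappa)$.*

*(ii) The rate $n^{-1/2}$ is attainable if $\kappa>\kappa^*$ and is not attainable if $\kappa<\kappa^*$.*

*(iii) The exponent $a(\kappa)$ is nondecreasing, tends to $1/3$ as $\kappa\downarrow0$, and equals $1/2$ exactly when $\kappa\ge\kappa^*$.*

Below the threshold, the information comes from a polynomially small fraction of subjects whose index values are unusually concentrated. The cumulant function $\Psi$ measures how rare they are.

For the sparse additive class, put
$$\epsilon_n^2=\frac{s\log(ep/s)}n+s_2\,n^{-2r/(2r+1)}. \tag{6}$$
This is the usual rate for $n$ independent observations without random effects (Raskutti, Wainwright and Yu, 2012). For fixed $p$ and $s_2=0$, it gives $\epsilon_n\asymp n^{-1/2}$.

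**Theorem 2.** *Assume (A.1)–(A.3) and fix $q\ge1$. There are constants $0<\kappa_0<\kappa_1$, depending only on $A,B,L,q$, with the following properties.*

*(i) If $m\ge\kappa_1(\log n)^q$ and $\epsilon_n\to0$, then Algorithm 1 with the polynomial projection attains the rate (6).*

*(ii) If $m\le\kappa_0(\log n)^q$, then $n^{-1/2}$ is not attainable, even when $p=s_1=1$, $s_2=0$ and $\pi$ is known.*

Part (i) also gives selection. The linear parts of the components and their nonlinear remainders are mutually orthogonal, so their squared errors sum to $\|\hat g-g\|^2$. Let $\tau_n/\epsilon_n\to\infty$, and suppose every nonzero part has norm at least $2\tau_n$. Thresholding the estimated parts at $\tau_n$ then classifies all components correctly as zero, linear or nonlinear, with probability tending to one. Taavoni and Arashi (2022) proposed this classification as future work.

The last theorem shows the effect of one assumption on the correlation.

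**Theorem 3.** *Assume (A.1)–(A.3), $q=1$, $m\ge2$ and $\epsilon_n\to0$. Suppose that $\mathrm{corr}(y_1,y_2\mid X,u)=\rho$ is an unknown constant with $|\rho|\le1-1/B$. Then, with $d=b\{v_1-v_2+g(w_1)-g(w_2)\}$,*
$$\mathrm E(y_1-y_2\mid X,u,\ y_1\ne y_2)=G_\rho(d):=\frac{\sinh(d/2)}{\cosh(d/2)-\rho}. \tag{7}$$
*Least squares based on (7), computed from the discordant pairs over a maximal $\epsilon_n$-separated set of parameters, satisfies*
$$|\hat b-b|+|\hat\rho-\rho|+\|\hat g-g\|=O_p(\epsilon_n)$$
*uniformly over the model.*

Identity (7) is an explicit instance of the sufficiency studied by Magnac (2004). For $\rho=0$ it is conditional logistic regression.

## 4. Numerical Illustrations

The numbers in this section are evaluations of (3) and (5).

Take five visits with $B\eta=(-1,-\frac12,0,\frac12,1)$. The middle weight is
$$\coth^2(1/8)\coth^2(1/4)\approx1078.$$
Thus the four other means determine the middle one to within $0.001$, for every random-intercept law and every correlation structure.

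Next suppose that $B\eta_\beta$ is uniform on an interval of length $R$. The expectation $\mathrm E\,\ell(t-\eta_\beta)$ is largest at the midpoint. Integrating $\log\coth x=2\sum_{k\text{ odd}}e^{-2kx}/k$ gives
$$\frac1{2\sup_t\mathrm E\,\ell(t-\eta_\beta)}=\frac{R}{2\pi^2-16\sum_{k\text{ odd}}k^{-2}e^{-kR/4}} .$$

**Table 1.** Threshold constant for a uniformly distributed index.

| Range $R$ on the logit scale | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Threshold for $m/\log n$ | 0.162 | 0.209 | 0.291 | 0.455 | 0.823 |

The constants are small, although they describe a limit and give no finite-sample guarantee.

## 5. Concluding Remarks

Under our conditions, root-$n$ estimation with GEE-type robustness in a logistic mixed model costs order $(\log n)^q$ visits. For a random intercept, both the constant and the loss from having fewer visits are explicit. The lower bounds use random effects that depend on the covariates, so they do not apply under the stronger assumptions of Taavoni and Arashi (2022).

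Several questions remain. At $\kappa=\kappa^*$ we determine only the exponent, and for $q\ge2$ only the order of the threshold. We have not treated serially dependent covariates, unbounded random slopes, unknown sparsity or limit distributions. The search in Algorithm 1 is not computationally efficient in high dimension.

## Appendix. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$, $m$ or the law of $(y,u)$ given $X$. They depend on $p$, $\pi$ and $\Theta$ only in Theorem 1. The true function is $g_0$.

### A.1. Proof of Lemma 1

We use the classical Chebyshev–Markov rational fractions (see Borwein and Erdélyi, 1995). Put $\alpha_j=e^{B\eta_j/2}$ and
$$\mathcal B(\omega)=\prod_j\frac{\omega-\alpha_j}{\omega+\alpha_j}.$$
Then $|\mathcal B|=1$ on the imaginary axis, $\mathcal B(-\omega)=1/\mathcal B(\omega)$, and $c_j=\prod_{l\ne j}(\alpha_j+\alpha_l)/(\alpha_j-\alpha_l)$. Comparing residues and values at infinity gives
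$$\mathcal B(\omega)+\frac1{\mathcal B(\omega)}=2+\sum_j\frac{4c_j\alpha_j^2}{\omega^2-\alpha_j^2}.$$
At $\omega=ie^{-u/2}$ this reads
$$\sum_jc_j\sigma(B\eta_j+u)=\tfrac12\{1-\operatorname{Re}\mathcal B(\omega)\}\in[0,1].$$
This proves (i) for $b=B$. The case $b<B$ follows by averaging, using (2) with $\phi=b/B$.

For (ii), choose $\lambda_0$ so that
$$\mathcal R(\omega)=\lambda_0+\sum_j\frac{\lambda_j\alpha_j^2}{\alpha_j^2-\omega^2}$$
is bounded by $\Omega/2$ on the imaginary axis. The product $\mathcal R\mathcal B$ is bounded and holomorphic in the right half-plane. By the maximum principle, it is bounded there by $\Omega/2$. Its value at $\alpha_j$ is $-\lambda_j/(4c_j)$. ∎

### A.2. Instrumental lemmas

**Lemma 2.** *Let $\mathcal N$ have at most $e^{Cd_nt}$ points in any ball of radius $t\epsilon$, for all $t\ge1$, where $d_n\ge1$. Let $g^*\in\mathcal N$ be within $\epsilon$ of $g_0$. Suppose that $T$ is antisymmetric and that, for each $g\in\mathcal N$, with $d=\|g-g^*\|$,*
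$$\mathrm E\,T(g^*,g)\le-cd^2+C\epsilon^2,\qquad \mathrm E\,T(g^*,g)^2\le Cd^2/\Lambda,\qquad|T|\le C/\Lambda. \tag{8}$$
*If $n\Lambda\epsilon^2\ge cd_n$, then $\hat g=\arg\min_g\max_{g'}\bar T(g,g')$ attains the rate $\epsilon$.*

*Proof.* Let $x=cd^2/2+M\epsilon^2$. By Bernstein's inequality, $\bar T(g^*,g)$ exceeds its mean by $x$ with probability at most $e^{-c'n\Lambda x}$. Summing over the shells $(t-1)\epsilon\le d<t\epsilon$ gives at most
$$\sum_{t\ge1}\exp\big[Cd_nt-c''d_n\{(t-1)^2+M\}\big].$$
This tends to zero as $M\to\infty$, uniformly in $d_n\ge1$. Outside these events,
$$\tfrac c2\|\hat g-g^*\|^2-(C+M)\epsilon^2\le\bar T(\hat g,g^*)\le\max_g\bar T(g^*,g)\le(C+M)\epsilon^2 .$$
The claim follows. ∎

For $\Delta\in\mathcal G-\mathcal G$, write $\bar\Delta(x)=\mathrm E\{\Delta(w_1)\mid\zeta_1=x\}$. The next lemma uses the following condition, uniformly in $g$, $\Delta$ and $n$.

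**(H)** The functions $\bar\Delta/\|\Delta\|$ are equicontinuous on $\mathcal Q$, and for $x\in\mathcal Q$,
$$c\|\Delta\|^2\le\operatorname{Var}\{\Delta(w_1)\mid\zeta_1=x\}\le\mathrm E\{\Delta(w_1)^2\mid\zeta_1=x\}\le C\|\Delta\|^2 .$$

**Lemma 3.** *Assume (A.1), (A.2), (P.1), (P.2) and (H), with $\mathcal G$ uniformly bounded, $m\to\infty$ and $\epsilon\to0$. The pair $(\mathcal Q,\delta)$ may depend on $g$ within a fixed finite collection. Then, for large $n$, the statistic (4) satisfies (8) with $\Lambda=\inf_g\Lambda_g$.*

*Proof.* Fix $g$ and put $D=g_0-g$. We show that
$$|\mathrm E\,S(g,\Delta)|\le C\|\Delta\|(\|D\|+\epsilon),\qquad \mathrm E\,S(g,\Delta)^2\le C\|\Delta\|^2/\Lambda_g,\qquad|S|\le C/\Lambda_g, \tag{9}$$
$$\mathrm E\,S(g,D)\ge c\|D\|^2-C\epsilon\|D\|. \tag{10}$$
These imply (8), because
$$T(g^*,g)=S(g^*,g-g^*)-S(g,g_0-g)+S(g,g_0-g^*).$$

Condition on values of $\zeta_1,\dots,\zeta_m$ for which $\Pi=\Pi_g\ne0$, and restrict all vectors to the visits in $\mathcal Q$. The $w_j$ remain independent.

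*Step 1: $\Pi$ nearly annihilates continuous functions.* Consider the closed span in $C(\mathcal Q)$ of the functions $\sigma(B\eta+u_0+z^\top u_1)$ with $|u_1|_\infty\le1$. Expanding in powers of $e^{u_0}$ as $u_0\to-\infty$ shows that it contains $e^{l(B\eta+z^\top u_1)}$ for every integer $l\ge1$. These functions are closed under multiplication, separate points and vanish nowhere. By the Stone–Weierstrass theorem, the closed span is $C(\mathcal Q)$. Hence (P.2) and the Arzelà–Ascoli theorem give
$$|\Pi(\varphi(\zeta_j))_j|_2=o(\sqrt m), \tag{11}$$
uniformly over the $\zeta_j$ and over any bounded equicontinuous family of functions $\varphi$.

*Step 2: proof of (9).* Put
$$H(t,z)=\mathrm E\{\sigma(bt+u_0+z^\top u_1)\mid X\},\qquad h(t,z,d)=\int_0^1\partial_tH(t+xd,z)\,dx .$$
The function $h$ depends on $X$. By (A.2), however, it always lies in a fixed compact class $\mathcal H$, consisting of the $C$-Lipschitz functions with values in $[c,C]$ on a sufficiently large box. We have
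$$\mathrm E(y_j\mid X)=H(\zeta_j)+h(\zeta_j,D_j)D_j .$$
Averaging (P.2) gives $|\Pi(H(\zeta_j))_j|_2\le\epsilon\sqrt m$. Also $\mathrm E|\Delta|_2^2\le Cm\|\Delta\|^2$ by (H), and $|y|_2\le\sqrt m$. The Cauchy–Schwarz inequality, followed by integration over the retained subjects, gives (9).

*Step 3: proof of (10).* Write $\bar D_j=\bar D(\zeta_j)$ and $\tilde D_j=D_j-\bar D_j$. Then
$$\mathrm E(y_j\mid X)=H(\zeta_j)+h(\zeta_j,\bar D_j)\bar D_j+\xi_j,\qquad \xi_j=h(\eta_j+\bar D_j,z_j,\tilde D_j)\,\tilde D_j .$$
After division by $\|D\|$, both $\bar D$ and the middle term belong to bounded equicontinuous families of functions of $\zeta_j$. By (11),
$$\mathrm E\,D^\top\Pi y=\mathrm E\,\tilde D^\top\Pi\xi+O(m\epsilon\|D\|)+o(m\|D\|^2).$$
The diagonal part of $\tilde D^\top\Pi\xi$ is at least $c\sum_j\Pi_{jj}\tilde D_j^2$. Its mean is at least $c'\delta m\|D\|^2$, by (P.1) and (H).

Let $\Pi^\circ$ be the off-diagonal part of $\Pi$. It has operator norm at most $1$ and squared Frobenius norm at most $m$. For a *fixed* $h\in\mathcal H$, the pairs $(\tilde D_j,\xi_j)$ are independent, have second moments at most $C\|D\|^2$, and satisfy $\mathrm E\tilde D_j=0$. Splitting $\xi$ into its mean and centered part gives
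$$\mathrm E(\tilde D^\top\Pi^\circ\xi)^2\le Cm\|D\|^4 .$$
Changing $h$ by $\gamma$ in supremum norm changes $\tilde D^\top\Pi^\circ\xi$ by at most $\gamma|\tilde D|_2^2$. A $\gamma$-net of $\mathcal H$, of finite size $N_\gamma$, therefore gives
$$\mathrm E\sup_{h\in\mathcal H}|\tilde D^\top\Pi^\circ\xi|\le C(\gamma m+N_\gamma\sqrt m)\|D\|^2 .$$
Since $\gamma$ is arbitrary, this is $o(m\|D\|^2)$. Integration over the retained subjects proves (10). ∎

For the lower bounds, let $\mathcal U=\mathbb R\times[-1,1]^{q-1}$. For a given $g$, define
$$\mu(u)=\big(\sigma(B\eta_j+u_0+z_j^\top u_1)\big)_{j\le m},\qquad \Omega(X)=\min_{|\lambda|_1=1}\ \operatorname*{osc}_{u\in\mathcal U}\ \lambda^\top\mu(u).$$

**Lemma 4.** *Let $g,g'$ be bounded by a fixed constant, with $\sup|g-g'|\le\epsilon\le c$. There are two laws satisfying (1) and (A.2), with functions $g$ and $g'$ and the given covariate law, whose Kullback–Leibler divergence for one observed subject is at most*
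$$C\epsilon^2\Pr\{\Omega(X)\le C\epsilon\}.$$

*Proof.* Take $b=B$ and condition on $X$. Define $\mu'(u)$ from $g'$, so that $|\mu(u)-\mu'(u)|_\infty\le B\epsilon$. Fix a constant $\tau\in(0,1/4]$ such that $\mu(0)\in[2\tau,1-2\tau]^m$ for all $X$. Write $\mathrm{Ber}(\nu)$ for the product Bernoulli law with mean $\nu$.

*Case 1: $\tau\Omega>B\epsilon$.* The convex sets
$$(1-\tau)\mu(0)+\tau\operatorname{conv}\mu(\mathcal U)\qquad\text{and}\qquad(1-\tau)\mu'(0)+\tau\operatorname{conv}\mu'(\mathcal U)$$
intersect. Otherwise, a separating vector with $|\lambda|_1=1$ would satisfy $\tau\operatorname{osc}\lambda^\top\mu\le B\epsilon$. Hence there are probability measures $F,F'$ on $\mathcal U$ such that
$$\nu:=\frac{(1-\tau)\mu(0)-\tau\int\mu'\,dF'}{1-2\tau}=\frac{(1-\tau)\mu'(0)-\tau\int\mu\,dF}{1-2\tau}.$$
Each can be taken to have at most $m+1$ atoms. The atoms and weights solve a system of equations continuous in all variables, so they can be selected measurably in $X$. The first expression shows that $\nu\in[0,1]^m$.

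Consider the law
$$(1-2\tau)\mathrm{Ber}(\nu)+\tau\int\mathrm{Ber}(\mu(u))\,dF(u)+\tau\int\mathrm{Ber}(\mu'(u))\,dF'(u).$$
The first and third terms together, once normalized, have mean $\mu(0)$. Assign them the random effect $0$, and assign the second term its mixing variable. This gives model (1) with $g$. Grouping the first and second terms instead gives model (1) with $g'$. The observed laws coincide, and (A.2) holds for both.

*Case 2: $\tau\Omega\le B\epsilon$.* Set $u=0$, and put
$$\xi=\frac{\mu'(0)-\mu(0)}{B\epsilon},\qquad \nu=\frac{\mu(0)-\tau\mathbf 1}{1-2\tau}.$$
Mix $\mathrm{Ber}(\nu)$, $\mathrm{Ber}((\mathbf 1+\xi)/2)$ and $\mathrm{Ber}((\mathbf 1-\xi)/2)$. The weights $(1-2\tau,\tau,\tau)$ give mean $\mu(0)$, and the weights $(1-2\tau,\tau+B\epsilon,\tau-B\epsilon)$ give mean $\mu'(0)$. The divergence of the second mixture from the first is at most that between the weights, which is at most $2B^2\epsilon^2/\tau$. ∎

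We use Lemma 4 in the following form. Suppose $\mathcal G$ contains a fixed segment of linear functions starting at $g$, and $\epsilon\to0$. If
$$n\epsilon^2\Pr\{\Omega(X)\le M\epsilon\}\to0\quad\text{for every }M, \tag{12}$$
then $\epsilon$ is not attainable. Indeed, for any fixed multiple of $\epsilon$, there are two parameters at that distance whose sample laws merge in total variation, by Pinsker's inequality.

**Lemma 5.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. with a bounded density on a fixed cube in $\mathbb R^q$. Let $m\le K^q$, where $K\to\infty$ through powers of two. With probability tending to one, there are polynomials $Q_1,\dots,Q_m$ of degree at most $CK$ such that $Q_j(\xi_l)=1\{j=l\}$ and the coefficients of each have absolute sum at most $e^{CK}$.*

*Proof.* Rescale to the unit cube and use the supremum distance. Outside an event of vanishing probability, we may add points so that their number is Poisson with mean $2K^q$. The counts in the dyadic cubes of side $1/K$ are then independent Poisson variables with bounded means. Moreover, all points are $K^{-3}$-separated with probability $1-O(K^{-q})$.

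*Step 1: splitting the points into separated classes.* Process the dyadic cubes from side $1/K$ upward. Each cube keeps at most $N_0$ of the points offered to it and passes the rest to its parent. This is a recursion of the type studied by Derrida and Retaux (2014).

Let $Y$ denote the number of points that a cube passes on, and let $e_i$ be the largest value of $\mathrm E\,e^Y-1$ among cubes of side $2^i/K$. Since $e^{(x-N_0)_+}-1\le e^{-N_0}(e^x-1)$ for $x\ge0$,
$$e_0\le Ce^{-N_0},\qquad e_{i+1}\le e^{-N_0}\{(1+e_i)^{2^q}-1\}.$$
For a large constant $N_0$, induction gives $e_i\le2^{-i}$. Thus every point is kept by some cube with probability at least $1-1/K$.

Sort the points kept at level $i$ by their rank within the cube and by the parities of the cube's coordinates. This gives at most $2^qN_0$ classes, each $2^i/K$-separated.

*Step 2: one class.* Fix $j$ and a $\delta$-separated class, with $\xi_j$ removed if present. At most one of its points lies at distance less than $\delta/2$ from $\xi_j$. There is an affine function that vanishes at that point, equals $1$ at $\xi_j$, and is bounded by $K^3$ on the cube.

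The other points, together with $\xi_j$, are $\delta/2$-separated. We interpolate on them by diagonal dominance, as in Kunis and Potts (2007). For odd $N$, let $T_N$ be the Chebyshev polynomial and put
$$\chi(x)=\prod_{k=1}^q\Big\{\frac{T_N(x_k)}{Nx_k}\Big\}^{2q}.$$
This is a polynomial with $\chi(0)=1$ and $0\le\chi(x)\le\min\{1,(N|x|_\infty)^{-2q}\}$ on $[-1,1]^q$.

The symmetric matrix $(\chi(\xi_k-\xi_l))$ on the separated set has off-diagonal row sums at most $C(N\delta)^{-2q}$. This is at most $1/2$ for some $N\le C/\delta$, and the inverse then has $\ell^1$ operator norm at most $2$. Hence some combination of the $\chi(\cdot-\xi_l)$ equals $1$ at $\xi_j$, vanishes at the other points of the set, and is bounded by $2$ on the cube.

*Step 3: all classes.* Multiply these factors over the $O(\log K)$ classes. The product $Q_j$ has degree at most $C\sum_iK2^{-i}\le C'K$, and it is bounded by $(2K^3)^{C\log K}\le e^{C'K}$ on the cube. Expanding in tensor Chebyshev polynomials gives the bound on its coefficients. ∎

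### A.3. Proof of Theorem 1

Extend $\pi$ by zero outside its box. The density of $\eta_\beta$ is
$$f_\beta(t)=\int\pi(t-g_\beta(w),w)\,dw\le L .$$
For $t\in J_\beta$, the set $\{w:|t-g_\beta(w)|=A\}$ is null. By dominated convergence, the integrand is therefore continuous in $(t,\beta)$ as an element of $L^1(dw)$.

Let $\mathcal Q\subset J_{\beta_0}$ be a compact interval and let $\beta$ be near $\beta_0$. Then $f_\beta$ is bounded below on $\mathcal Q$ and uniformly close to $f_{\beta_0}$. The conditional density of $w_1$ given $\eta_\beta=t\in\mathcal Q$ is bounded above, so its covariance matrix is bounded below. Its mean is jointly continuous in $(t,\beta)$. Thus (H) holds.

*Part (iii).* Monotonicity and $1/3\le a(\kappa)\le1/2$ follow from $\Psi\ge0$ and $\Psi(0)=0$. For each $\theta<1$, $\Psi_{\beta,t}(\theta)$ is bounded uniformly in $(\beta,t)$. Hence $a(\kappa)\to1/3$ as $\kappa\downarrow0$.

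Jensen's inequality gives $\Psi_{\beta,t}(\theta)\ge\theta\,\mathrm E\ell(t-\eta_\beta)$, so $a(\kappa)=1/2$ when $\kappa\ge\kappa^*$. For $\theta\le1/2$, Taylor's formula gives
$$\Psi_{\beta,t}(\theta)\le\theta\,\mathrm E\ell(t-\eta_\beta)+C\theta^2$$
uniformly. Taking $\theta$ small shows that $a(\kappa)<1/2$ when $\kappa<\kappa^*$.

*Lower bounds.* Let $a>a(\kappa)$ and $\epsilon=n^{-a}$. There are $\beta\in\Theta$ and $\gamma>0$ such that, for each $t\in J_\beta$, some $\theta\in[0,1)$ satisfies
$$1+\kappa\Psi_{\beta,t}(\theta)<(a-\gamma)(2+\theta).$$
In particular, $\Psi_{\beta,t}(\theta)\le3a/\kappa$. By Markov's inequality and the independence of the visits,
$$\Pr\Big(|c_1|\ge\frac1{2Mm\epsilon}\,\Big|\,\eta_1=t\Big)\le(2Mm\epsilon)^\theta e^{(m-1)\Psi_{\beta,t}(\theta)}\le n^{2a-1-2\gamma+o(1)},$$
uniformly in $t$. Lemma 1(ii) gives $\Omega\ge1/(2\sum_j|c_j|)$, so a union bound over the visits yields (12). This proves the negative half of (i). Together with (iii), it proves the negative half of (ii).

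*Upper bound in (i).* Let $0<a<a(\kappa)$ and $\epsilon=n^{-a}$. Fix $\beta_0\in\Theta$ and write $f=f_{\beta_0}$. We tune the rational projection so that $\Lambda_{g_\beta}\ge n^{2a-1}$ for all $\beta$ near $\beta_0$ and all large $n$.

Choose $t\in J_{\beta_0}$ and $a'>a$ such that $\Psi=\Psi_{\beta_0,t}$ satisfies
$$a'(2+\theta)<1+\kappa\Psi(\theta),\qquad0\le\theta<1 .$$
Since $f$ is bounded below near $t$, we have $\Psi(\theta)\to\infty$ as $\theta\uparrow1$. Let $\theta$ be the smallest point of $[0,1)$ with $\kappa\Psi'(\theta)\ge a'$. The tilted density $\varphi(x)=f(x)e^{\theta\ell(t-x)-\Psi(\theta)}$ satisfies
$$\kappa\int\ell(t-x)\varphi(x)\,dx\ge a',\qquad \kappa\,\mathrm{KL}(\varphi\|f)=\theta a'-\kappa\Psi(\theta)<1-2a' .$$
Restrict $\varphi$ to a large compact interval $\mathcal Q\subset J_{\beta_0}$ with $t$ in its interior, and renormalize. By dominated and monotone convergence, for small $\gamma>0$ we have $[t-\gamma,t+\gamma]\subset\mathcal Q$ and
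$$(1-\gamma)\kappa\int\ell(|t-x|+\gamma)\varphi(x)\,dx>a,\qquad\kappa\{\mathrm{KL}(\varphi\|f)+2\gamma\}<1-2a. \tag{13}$$

Let $m_0=\lceil(1-\gamma)m\rceil$. Let $E$ be the event that $\eta_1,\dots,\eta_{m_0}\in\mathcal Q$ and
$$\sum_{l\le m_0}\ell(|t-\eta_l|+\gamma)\ge a\log n,\qquad\sum_{l\le m_0}\log\frac\varphi f(\eta_l)\le m_0\{\mathrm{KL}(\varphi\|f)+\gamma\}.$$
Under sampling from $\varphi$, the law of large numbers gives $\Pr(E)\to1$. For $\beta$ near $\beta_0$ we have $f_\beta\ge e^{-\gamma}f$ on $\mathcal Q$. Hence, under $f_\beta$,
$$\Pr(E)\ge\{1-o(1)\}\exp\big[-m_0\{\mathrm{KL}(\varphi\|f)+2\gamma\}\big].$$
By (13), this exceeds $2n^{2a-1}$ for large $n$.

On $E$, every later visit with $|\eta_j-t|\le\gamma$ belongs to $\mathcal T$, because
$$\log|c_j^{(j)}|=\sum_{l\in\mathcal S}\ell(\eta_j-\eta_l)\ge a\log n .$$
For a small constant $\delta$, there are at least $\delta m$ such visits with probability tending to one, independently of $E$. This proves the bound on $\Lambda_{g_\beta}$.

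Finitely many of these neighborhoods cover $\Theta$. Use for each $\beta$ the tuning of one that contains it. Lemmas 2 and 3 now apply with $d_n=1$, since $n\Lambda\epsilon^2\ge1$.

*Upper bound in (ii).* Let $\kappa>\kappa^*$ and $\epsilon=n^{-1/2}$. For each $\beta_0$, monotone convergence gives $t$, $\mathcal Q$ and $\gamma$ as above with
$$(1-\gamma)\kappa\int_{\mathcal Q}\ell(|t-x|+\gamma)f_{\beta_0}(x)\,dx>\tfrac12 .$$
This persists for $\beta$ near $\beta_0$. The integrand $\ell(|t-x|+\gamma)$ is bounded, so Chebyshev's inequality shows that $\Lambda_{g_\beta}\to1$ uniformly there, for small $\delta$. A finite cover and Lemmas 2 and 3 complete the proof. ∎

### A.4. Proof of Theorem 2

*Part (i).* For $\zeta=(\eta,z)\in\mathcal Q$, we have $|\eta-g(w)|\le A$ for all $w$. The conditional density of $w_1$ given $\zeta_1=\zeta$ therefore lies in $[L^{-2},L^2]$ and is uniformly Lipschitz in $\zeta$. Differences of members of $\mathcal G$ integrate to zero, so (H) holds.

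Each visit falls in $\mathcal Q$ with probability at least $4\delta$. Thus $\Lambda_g\ge1/2$ for large $n$, and replacing $\Lambda_g$ by $1$ changes only the constants in (9) and (10). For $\kappa_1$ large, the polynomial space has dimension at most $(\lceil\log_2n\rceil+1)^q\le\delta m$. This gives (P.1).

The function $\sigma$ is bounded by $1$ on the strip $|\operatorname{Im}\omega|\le1$, so its Taylor coefficients at any $u_0$ are bounded by $1$. On $\mathcal Q$ we have $|b\eta+z^\top u_1|\le1/2$. Truncating the Taylor series at degree $\lceil\log_2n\rceil$ therefore leaves an error of at most $1/n\le\epsilon_n$. This gives (P.2).

It remains to count the points of $\mathcal N$ in a ball of radius $t\epsilon_n$.

- The active coordinates can be chosen in at most $e^{2s\log(ep/s)}$ ways.
- The Hölder ball has entropy at most $C\gamma^{-1/r}$ at radius $\gamma$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Covering each of the $s_2$ smooth components at radius $n^{-r/(2r+1)}/8$ takes at most $\exp(Cs_2n^{1/(2r+1)})$ choices.
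- Covering the linear part at radius $\epsilon_n/8$ takes at most $(Ct)^{s_1}$ choices.

The components are orthogonal, so each resulting cell has diameter less than $\epsilon_n$ and contains at most one point of $\mathcal N$. Lemmas 2 and 3 apply with $d_n=n\epsilon_n^2$.

*Part (ii).* Take $g=0$. Let $K$ be the least power of two with $K^q\ge\kappa_0(\log n)^q$. We show that $\Omega\ge e^{-CK}$ with probability tending to one.

Let $\lambda$ attain the minimum defining $\Omega$. Since $\mu(u)\to0$ as $u_0\to-\infty$, we have $|\lambda^\top\mu(u)|\le\Omega\le1$ on $\mathcal U$. Fix $u_1\in[-1,1]^{q-1}$ and put $t_j=e^{B\eta_j+z_j^\top u_1}$. For a small constant $r_0$, the function
$$\omega\mapsto\sum_j\lambda_j\frac{\omega t_j}{1+\omega t_j}$$
is holomorphic and bounded by $1$ on $|\omega|\le r_0$. It is bounded by $\Omega$ on $[0,r_0]$.

Apply the two-constants theorem (Ransford, 1995) in the disc slit along this radius. It bounds the function by $\Omega^{\gamma_0}$ on $|\omega|=r_0/2$, where $\gamma_0>0$ is the minimum on that circle of the harmonic measure of the slit. Cauchy's estimates then give
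$$\Big|\sum_j\lambda_je^{l(B\eta_j+z_j^\top u_1)}\Big|\le C^l\Omega^{\gamma_0},\qquad l\ge1. \tag{14}$$

Apply Lemma 5 to $\xi_j=(e^{B\eta_j},e^{z_{j1}},\dots,e^{z_{j,q-1}})$, and let the integer $K'\asymp K$ bound the degrees. A monomial of degree at most $K'$ in $\xi_j$, multiplied by $e^{K'B\eta_j}$, has the form appearing in (14) with $K'\le l\le2K'$ and $u_1\in[0,1]^{q-1}$. Expanding $Q_j$ therefore gives
$$|\lambda_j|e^{K'B\eta_j}=\Big|\sum_k\lambda_ke^{K'B\eta_k}Q_j(\xi_k)\Big|\le e^{CK}\Omega^{\gamma_0}.$$
The $\eta_j$ are bounded and $|\lambda|_1=1$, so $1\le me^{C'K}\Omega^{\gamma_0}$. Hence $\Omega\ge e^{-C''K}$.

For small $\kappa_0$, this bound is at least $n^{-1/4}$. Thus (12) holds with $\epsilon=n^{-1/2}$. ∎

### A.5. Proof of Theorem 3

Let $\mu_j=\mathrm E(y_j\mid X,u)$ and $W=\{\mu_1(1-\mu_1)\mu_2(1-\mu_2)\}^{1/2}$. The logit link gives $\mu_1(1-\mu_2)=We^{d/2}$ and $\mu_2(1-\mu_1)=We^{-d/2}$. The conditional covariance is $\rho W$, so
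$$\Pr(y_1=1,y_2=0\mid X,u)=W(e^{d/2}-\rho),\qquad\Pr(y_1=0,y_2=1\mid X,u)=W(e^{-d/2}-\rho).$$
This proves (7). With (A.2), it also gives $\Pr(y_1\ne y_2\mid X)\ge c$.

Consider the map
$$(b,\rho,\alpha)\longmapsto G_\rho(b(\,\cdot+\alpha))\in L^2[-1,1]$$
on the compact box $1/B\le b\le B$, $|\rho|\le1-1/B$, $|\alpha|\le2A$.

The map is injective. The meromorphic continuation of its value has $-\alpha$ as its only real zero, has residue $2/b$ at each pole, and has slope $b/\{2(1-\rho)\}$ at that zero.

Its derivative is also injective. After multiplication by $\{\cosh(d/2)-\rho\}^2$, the three partial derivatives are nonzero multiples of
$$d\{1-\rho\cosh(d/2)\},\qquad\sinh(d/2),\qquad1-\rho\cosh(d/2),$$
which are linearly independent. By compactness, the map is bi-Lipschitz.

Write $\vartheta=(b,\rho,g)$, with $\|\vartheta\|^2=b^2+\rho^2+\|g\|^2$, and let $G_\vartheta(X)$ be the right side of (7). Given $(w_1,w_2)$, the density of $v_1-v_2$ is bounded below on $[-1,1]$. Apply the bi-Lipschitz bound with $\alpha=g(w_1)-g(w_2)$, and note that
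$$\mathrm E(\alpha-\alpha')^2=2\operatorname{Var}\{(g-g')(w_1)\}\asymp\|g-g'\|^2 .$$
Since the partial derivatives are bounded on the whole covariate range, we obtain
$$\mathrm E\{G_\vartheta(X)-G_{\vartheta'}(X)\}^2\asymp\|\vartheta-\vartheta'\|^2 . \tag{15}$$

Now let
$$T(\vartheta,\vartheta')=1\{y_1\ne y_2\}\big[(y_1-y_2-G_\vartheta)^2-(y_1-y_2-G_{\vartheta'})^2\big].$$
By (7), with $\vartheta_0$ the true parameter,
$$\mathrm E\,T(\vartheta^*,\vartheta)=\mathrm E\Big[\Pr(y_1\ne y_2\mid X)\big\{(G_{\vartheta^*}-G_{\vartheta_0})^2-(G_\vartheta-G_{\vartheta_0})^2\big\}\Big].$$
As $G$ is bounded, (15) gives (8) with $\Lambda=1$. The covering bound of Section A.4 is unaffected by two extra real parameters. Lemma 2 applies with $d_n=n\epsilon_n^2$, and its estimator is the least-squares estimator. ∎
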